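# Distributed Estimation, Rounding and Lattice Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Ihler (2014) showed that local maximum likelihood estimates (MLEs) determine the global MLE on full exponential families. On curved families they gave a lower bound, proportional to the squared statistical curvature, for the error of any combination rule. We ask how this bound depends on the number of digits transmitted when the data are counts. With unrounded MLEs the bound fails: in every analytic model with a lattice sufficient statistic, and in any parameter dimension, the global MLE can be recovered exactly with probability tending to one. For a scalar parameter we find the precision at which the bound returns. With $N$ observations per machine and an $m$-dimensional sufficient statistic, there is a sharp threshold at mesh $N^{-(m+1)/2}$, for all but countably many true parameters. At the threshold, the optimal error is the curvature bound times a universal function defined by a random lattice. A conditional form of KL-averaging is optimal in all three regimes.

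## 1 Introduction

Distributed data are often counts, such as genotype frequencies, survey answers or contingency tables. A cheap way to pool them is to fit the same model at each of $d$ sites and send the fitted parameters to a fusion center. Liu and Ihler (2014) related the cost of this procedure to Efron's statistical curvature $\gamma$. By the classical formula, each local MLE discards $\gamma^2$ observations' worth of Fisher information. Accordingly, their Theorem 4.4 states that no measurable function of the local MLEs approximates the global MLE with normalized squared error below $(d-1)\gamma^2$. Their KL-average attains this value.

The proof passes from convergence of joint distributions to convergence of conditional moments, a step that the authors flag as an assumption. For counts the step is delicate. A local MLE confines the sufficient statistic to an affine subspace, which may contain very few lattice points. A rounded MLE confines it to a thin slab, which may contain many. So how many digits can the sites send before curvature stops being an obstacle?

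In this work we first show that, without rounding, curvature is never an obstacle for counts. In every analytic lattice family, the MLE determines the whole likelihood function with probability tending to one, and its information loss tends to zero. We then determine the exact limiting error under rounding, for a scalar parameter. It equals $(d-1)\gamma^2$ above a critical mesh and zero below it. In between, it follows a profile that depends on the model only through the dimension of the sufficient statistic.

**Related Work.** Fisher (1925) derived his formula for the information loss in the multinomial setting. Rao (1961) developed a version based on residual variances, which our results do not affect. The closest earlier result is due to Efron (1975), who proved the formula for continuous families and constructed a special trinomial family whose MLE loses no information; see also Kumagai and Inagaki (1996). We show that, asymptotically, every analytic lattice family behaves like this example. We know of no earlier result of this generality, or on the precision threshold.

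Barnes et al. (2019) bound the Fisher information of quantized samples. Other one-shot methods gain accuracy by sending likelihood derivatives (e.g., Montagnani et al., 2026). Recovering an integer vector from one precise linear measurement is a familiar idea (e.g., Gamarnik and Zadik, 2018), but there the linear form is random, while ours is determined by the data. Random affine lattices describe fine-scale statistics in Elkies and McMullen (2004) and Marklof and Strömbergsson (2010). We borrow that viewpoint, and rely on an equidistribution theorem of Shah and Yang (2018, 2022).

## 2 Problem Setting

An i.i.d. sample of size $n=dN$ is split evenly among a fixed number $d\ge2$ of machines. The model is
$$p(x|\theta)=\exp\big(\eta(\theta)^\top\phi(x)-\psi(\eta(\theta))\big),\qquad\theta\in\Theta,$$
where $\Theta\subset\mathbb R^q$ is compact and the true parameter $\theta^*$ is an interior point.

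**Definition 2.1.** The model is a *lattice family* if:

1. $\phi(x)\in\mathbb Z^m$, and the differences of its possible values generate $\mathbb Z^m$.
2. $\eta$ is real-analytic, one-to-one and of rank $q$ on a connected open set containing $\Theta$, with values in the interior of the natural parameter space.
3. $v^\top\eta$ is nonconstant for every nonzero $v\in\mathbb Z^m$.

Condition 3 is only a normalization. The integer vectors with $v^\top\eta$ constant form a direct summand of $\mathbb Z^m$, so after an integer change of basis the corresponding coordinates can be absorbed into the reference measure. Thus the definition covers every identifiable model on a finite sample space with positive analytic probabilities and nonsingular Fisher information.

Write $\mu(\theta)=\mathbb E_\theta\phi(x)$. Let $\Sigma$, $I$ and $\gamma$ be the covariance of $\phi$, the Fisher information and the statistical curvature at $\theta^*$. The sum $S_k$ of $\phi(x)$ over machine $k$ is minimal sufficient for its sub-sample. We drop the index $k$ when discussing a single machine.

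Let $\tau(y)$ maximize $\eta(\theta)^\top y-\psi(\eta(\theta))$ over $\Theta$, with ties broken by a fixed rule. The local MLEs, the global MLE and the KL-average are
$$\hat\theta^k=\tau(S_k/N),\qquad\hat\theta^{\rm mle}=\tau\Big(\frac1n\sum_kS_k\Big),\qquad\hat\theta^{\rm KL}=\tau\Big(\frac1d\sum_k\mu(Y_k)\Big).$$
Here $Y_k$ is the message of machine $k$. It is either the unrounded $\hat\theta^k$ or, for $q=1$, the rounded value $\epsilon\lfloor\hat\theta^k/\epsilon\rfloor$.

We compare these with a rule that uses integrality. Among all $s\in\mathbb Z^m$ that would produce the message $Y_k$, let $\tilde S_k$ be one nearest to $N\mu(Y_k)$, and set
$$\textit{Lattice Decoding:}\qquad\hat\theta^{\rm dec}=\tau\Big(\frac1n\sum_k\tilde S_k\Big).$$
This rule does not use $\theta^*$.

## 3 Exactness on Lattice Families

In this section the messages are unrounded, and $q$ is arbitrary.

**Theorem 3.1.** *There is $\kappa>0$, depending only on $m$, such that for every lattice family and every interior $\theta^*$,*
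$$\mathbb P(\tilde S_k\ne S_k)=O(N^{-\kappa}).$$
*In particular, $\hat\theta^{\rm dec}=\hat\theta^{\rm mle}$ with probability $1-O(N^{-\kappa})$. Further, if $I^{\hat\theta^k}$ is the Fisher information in a local MLE, then*
$$n^2\,\mathbb E|\hat\theta^{\rm dec}-\hat\theta^{\rm mle}|^2=O(N^{-\kappa}),\qquad NI-I^{\hat\theta^k}=O(N^{-\kappa}).$$

*Sketch of Proof.* Two nearby lattice points can share the MLE $\theta$ only if their difference $v$ satisfies $\dot\eta(\theta)^\top v=0$. When $q=1$, each $v$ has boundedly many roots $\theta$, and only about $N^{(m-1)/2}$ vectors $v$ have a root in the likely range. There are about $N^{m/2}$ likely values of $S$, so most of them have an MLE of their own.

When $q>1$, the roots can form a manifold and this count fails. We show instead that a shared MLE forces a rank drop in the Hessian of the maximized log-likelihood, and that such drops are rare at every scale. The full proof is in Appendix B. ∎

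Thus Fisher's formula, and the lower bound for arbitrary measurable combinations, fail at every point of nonzero curvature of every lattice family. Liu and Ihler's analysis of smooth combination rules is unaffected.

**Example 3.2 (Genetic Linkage).** Fisher's linkage model has cell probabilities $\big((2+\theta)/4,\ (1-\theta)/2,\ \theta/4\big)$. For counts $x_1,x_2,x_3$, an interior MLE solves
$$N\theta^2-(x_1-2x_2-x_3)\theta-2x_3=0.$$
Whenever the root is irrational, its minimal polynomial reveals all three counts.

## 4 Information Loss under Rounding

We now take $q=1$, $m\ge2$ and $\Theta$ an interval. The mesh $\epsilon=\epsilon_N$ satisfies $N\epsilon\to0$, so that rounding is negligible for smooth rules such as KL-averaging. We study
$$\Delta_N=N-I^Y/I,\qquad R_n=\inf_f\ n^2I\,\mathbb E\big(f(Y_1,\dots,Y_d)-\hat\theta^{\rm mle}\big)^2 .$$
The first is the number of observations lost by one message. In the second, $f$ is arbitrary and may depend on $n$ and $\theta^*$.

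### 4.1 Random Lattices and the Loss Profile

A *random affine lattice* $\mathcal L\subset\mathbb R^m$ is a lattice drawn from the Haar probability measure on $\mathrm{SL}_m(\mathbb R)/\mathrm{SL}_m(\mathbb Z)$ and then translated uniformly. Write its points as $(u,z)\in\mathbb R\times\mathbb R^{m-1}$. Let $g$ denote the standard normal density in any dimension.

**Definition 4.1 (Loss Profile).** For $0<\lambda<\infty$, let
$$M_j=\frac1\lambda\sum_{(u,z)\in\mathcal L,\ 0\le u<\lambda}z_1^j\,g(z),\qquad\Psi_m(\lambda)=\mathbb E\Big[M_2-\frac{M_1^2}{M_0}\Big],$$
with $0/0=0$. Set $\Psi_m(0)=0$ and $\Psi_m(\infty)=1$.

In words, $\Psi_m(\lambda)$ is the average variance left in a normal coordinate once it is restricted to the lattice points in a slab of width $\lambda$.

**Lemma 4.2.** *For $0<\lambda<\infty$ we have $0<\Psi_m(\lambda)<1$ and*
$$1-C_m/\lambda\ \le\ \Psi_m(\lambda)\ \le\ (8\pi)^{(m-1)/2}\lambda .$$

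*Proof.* See Appendix D. ∎

### 4.2 Precision Threshold

The number of likely values of $S$ per message is of the order of
$$\lambda_N=\epsilon\,N^{(m+1)/2}\sqrt{I\det\Sigma}.$$

**Theorem 4.3.** *Consider a lattice family whose curve $\eta$ lies in no affine hyperplane. There is a countable set $\mathcal E$, containing the points of zero curvature, such that the following holds. If $\theta^*\notin\mathcal E$, $N\epsilon\to0$ and $\lambda_N\to\lambda\in[0,\infty]$, then:*

*(1) The information loss and the optimal error satisfy*
$$\Delta_N\to\gamma^2\,\Psi_m(\lambda),\qquad R_n\to(d-1)\,\gamma^2\,\Psi_m(\lambda).$$

*(2) Some rule equals $\hat\theta^{\rm mle}$ with probability tending to one if and only if $\lambda=0$. In that case lattice decoding does.*

*(3) The normalized error of KL-averaging tends to $(d-1)\gamma^2$. Hence it is optimal if and only if $\lambda=\infty$.*

*Sketch of Proof.* Both quantities reduce to the conditional variance, given the message, of the standardized observed information (the ancillary of Efron and Hinkley, 1978). After rescaling, the values of $S$ that share a message form a slab of width $\lambda_N$ in an affine lattice. As the message varies, this lattice moves along a curve, which is stretched by $\mathrm{diag}(N^{(m-1)/2},N^{-1/2},\dots,N^{-1/2})$. The likely messages fill a window of length $N^{-1/2}$, which is exactly the critical length in the theorem of Shah and Yang. See Appendix C. ∎

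The curvature bound is therefore valid, for arbitrary combination rules, throughout the range $N^{-(m+1)/2}\ll\epsilon\ll N^{-1}$.

### 4.3 Optimal Combination

Liu and Ihler interpret KL-averaging as a parametric bootstrap from the local models. It becomes optimal if we keep only those bootstrap samples that reproduce the received message. Let
$$\tilde\mu(t)=\mathbb E_t\big[S/N\ \big|\ Y=t,\ |S-N\mu(t)|\le\sqrt N\log N\big],$$
with $\tilde\mu(t)=\mu(t)$ if the conditioning event is null, and define
$$\textit{Conditional KL-Averaging:}\qquad\hat\theta^{\rm CKL}=\tau\Big(\frac1d\sum_k\tilde\mu(Y_k)\Big).$$

**Theorem 4.4.** *At every interior $\theta^*$, and for every mesh with $N\epsilon\to0$,*
$$n^2I\,\mathbb E(\hat\theta^{\rm CKL}-\hat\theta^{\rm mle})^2=R_n+o(1).$$

*Proof.* See Appendix C. ∎

So a single rule, which does not use $\theta^*$, attains the limit in Theorem 4.3 for every $\lambda$.

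## 5 Examples and Practical Issues

**Number of Digits.** In Example 3.2 we have $m=2$ and $\lambda_N=\epsilon N^{3/2}\sqrt{1+2\theta^*}/8$. The classical counts $(125,38,34)$ have $N=197$ and MLE about $0.627$, so four decimals already give $\lambda_N\approx0.05$. In general, the threshold corresponds to $\frac{m+1}2\log_2N+O(1)$ bits. A direct code for $S$ needs no more, so our results describe what the MLE contains and do not offer a cheaper protocol.

**Privacy.** One motive for sending parameters is to avoid disclosing data. By Theorem 3.1, an unrounded MLE discloses the entire minimal sufficient statistic with high probability. In Example 3.2, this is the table of counts.

**Exceptional Parameters.** The set $\mathcal E$ cannot be dropped from Theorem 4.3. Where the score is lattice-valued, Fisher's formula fails at every mesh that we consider.

**Theorem 5.1.** *Suppose $\gamma>0$ and $\dot\eta(\theta^*)\in\sigma\mathbb Z^m$ for some $\sigma>0$. Put $\omega=2\pi\gamma\sqrt I/\sigma$. If $N\epsilon\to0$, then*
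$$\limsup_N\Delta_N\le\gamma^2\big(1-\omega^2(1+\omega^2)^{-3}\big)<\gamma^2 .$$

*Proof.* See Appendix C. ∎

This applies to every rational $\theta^*$ in Example 3.2.

## 6 Conclusion and Future Directions

For count data, the cost of combining local MLEs depends on both curvature and numerical precision. It vanishes without rounding, in every dimension. For a scalar parameter, it rises to the curvature bound along a universal profile. We have not determined the threshold for vector parameters, the best exponent in Theorem 3.1, or the exact limits at exceptional parameters.

## References

- L. P. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. arXiv:1902.02890, 2019.
- R. N. Bhattacharya and R. Ranga Rao. *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.
- L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.
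- B. Efron. Defining the curvature of a statistical problem (with applications to second order efficiency). *Ann. Statist.* 3, 1975.
- B. Efron and D. V. Hinkley. Assessing the accuracy of the maximum likelihood estimator: observed versus expected Fisher information. *Biometrika* 65, 1978.
- N. D. Elkies and C. T. McMullen. Gaps in $\sqrt n$ mod 1 and ergodic theory. *Duke Math. J.* 123, 2004.
- R. A. Fisher. Theory of statistical estimation. *Proc. Cambridge Philos. Soc.* 22, 1925.
- D. Gamarnik and I. Zadik. High dimensional linear regression using lattice basis reduction. *NeurIPS*, 2018.
- E. Kumagai and N. Inagaki. Comment on Efron's counterexample. *Math. Japonica* 44, 1996.
- Q. Liu and A. Ihler. Distributed estimation, information loss and exponential families. *NIPS*, 2014. arXiv:1410.2653.
- J. Marklof and A. Strömbergsson. The distribution of free path lengths in the periodic Lorentz gas and related lattice point problems. *Ann. of Math.* 172, 2010.
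- L. Montagnani, A. C. C. Coolen and M. A. Jonker. An accurate and single-communication federated inference algorithm. arXiv:2608.27063, 2026.
- C. R. Rao. Asymptotic efficiency and limiting information. *Proc. Fourth Berkeley Symposium*, 1961.
- N. A. Shah and P. Yang. Expanding translates of shrinking submanifolds in homogeneous spaces and Diophantine approximation. arXiv:1809.05570, 2018.
- N. A. Shah and P. Yang. Equidistribution of non-uniformly stretching translates of shrinking smooth curves and weighted Dirichlet approximation. arXiv:2204.03194, 2022.
- C. L. Siegel. A mean value theorem in geometry of numbers. *Ann. of Math.* 46, 1945.

---

## Appendix A. Lattice Families

**Notation.** A star denotes evaluation at $\theta^*$, so $\dot\mu_*=\Sigma\dot\eta_*$ and $I=\dot\eta_*^\top\Sigma\dot\eta_*$. Constants may depend on the family, $\theta^*$ and $d$, and $N$ is always large. Put $T=\sqrt N\log N$.

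A sample is *typical* if $|S_k-N\mu_*|\le\delta_0T$ for all $k$, where $\delta_0$ is a small constant. By Chernoff's bound, atypical samples have probability smaller than any power of $1/N$. They are therefore negligible in the expectation of any quantity bounded by a polynomial in $N$ and the $|S_k|$.

We use the lattice local limit theorem (Bhattacharya and Ranga Rao, 1976, §22):
$$\sup_{s\in\mathbb Z^m}\Big|N^{m/2}\sqrt{\det\Sigma}\ \mathbb P(S=s)-g\big(\Sigma^{-1/2}(s-N\mu_*)/\sqrt N\big)\Big|\to0.\tag{1}$$

**Lemma A.1.** *Let $F(y)=\max_\theta[\eta(\theta)^\top y-\psi(\eta(\theta))]$. There are open balls $\mathcal B$ about $\mu_*$ and $\mathcal U$ about $\theta^*$ such that $\tau$ and $F$ are analytic near $\overline{\mathcal B}$. For $y\in\mathcal B$, the point $\tau(y)$ is the only solution in $\mathcal U$ of the likelihood equation $\dot\eta(\theta)^\top(y-\mu(\theta))=0$. The Hessian $\nabla^2F(y)$ is positive semidefinite with kernel $\ker\dot\eta(\tau(y))^\top$, and*
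$$|\tau(y+w)-\tau(y)|\le C\,|\dot\eta(\tau(y))^\top w|\qquad(y,\ y+w\in\mathcal B).\tag{2}$$

*Proof.* At $y=\mu_*$ the objective has the unique maximizer $\theta^*$, with Hessian $-I$. By compactness, for small balls the maximizer lies in $\mathcal U$, and the objective is uniformly strongly concave there. The implicit function theorem gives analyticity.

We have $\nabla F=\eta\circ\tau$, so $\nabla^2F=\dot\eta\,\mathcal J^{-1}\dot\eta^\top$, where $\mathcal J$ is the positive definite observed information. Finally, the objective for $y+w$ has gradient $\dot\eta(\tau(y))^\top w$ at $\tau(y)$, and strong concavity gives (2). ∎

## Appendix B. Exact Recovery

For subspaces $V\subset E\subset\mathbb R^m$ and $y\in\mathcal B$, let $P_V$ be the orthogonal projection onto $V$, and put
$$\rho_V(y,E)=\max\{\operatorname{rank}P_V\nabla^2F(y'):\ y'\in(y+E)\cap\mathcal B\}.$$

**Lemma B.1 (Rank Drop).**

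*(1) Let $v\in V\subset E$. If $\nabla^2F\,v$ vanishes identically on $(y+V)\cap\mathcal B$ but not on $(y+E)\cap\mathcal B$, then $\rho_V(y,V)<\rho_V(y,E)$.*

*(2) There is a constant $C_0$ such that, for all $V\subset E$ and $w\ne0$, every line parallel to $w$ contains at most $C_0$ points $y\in\mathcal B$ with $\rho_V(y,E)<\rho_V(y,E+\mathbb Rw)$.*

*Proof.* (1) Suppose both ranks equal $\rho$, and choose $y_0\in(y+V)\cap\mathcal B$ attaining this rank. Since $\nabla^2F$ is positive semidefinite, $P_V\nabla^2F$ has the same rank on $V$, on $E$ and on $\mathbb R^m$. Hence the map $\Gamma=P_V\nabla F$ on $y+E$ has constant rank $\rho$ near $y_0$. It maps a neighborhood of $y_0$ onto a $\rho$-dimensional manifold $\mathcal M$.

The restriction of $\Gamma$ to $y+V$ also has rank $\rho$ at $y_0$, so its image contains a neighborhood of $\Gamma(y_0)$ in $\mathcal M$. By hypothesis, $v^\top\Gamma=\partial_vF$ is constant on $(y+V)\cap\mathcal B$. It is therefore constant near $y_0$ in $y+E$. Differentiating in the direction $v$ gives $v^\top\nabla^2F\,v=0$ there, and so $\nabla^2F\,v=0$. By analyticity this holds on all of $(y+E)\cap\mathcal B$, a contradiction.

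(2) We may assume $w\notin E$. The number $\rho=\rho_V(y,E+\mathbb Rw)$ is constant along the line. If the points in question contained an interval, all $\rho\times\rho$ minors of $P_V\nabla^2F$ would vanish on an open subset of $(y+E+\mathbb Rw)\cap\mathcal B$. They would then vanish on all of it, contrary to the definition of $\rho$.

These subsets of lines form one definable family in the o-minimal structure $\mathbb R_{\rm an}$, with parameters $P_V$, $P_E$ and the line. In such a family, the number of connected components is uniformly bounded (van den Dries and Miller, 1996). Here each component is a point. ∎

For a lattice point $s$ within $O(T)$ of $N\mu_*$, define the seminorm
$$\|v\|_s=|\dot\eta(\tau(s/N))^\top v|.$$
Call $s$ *ambiguous* if $|s-N\mu_*|\le T$ and there is a nonzero $v_s\in\mathbb Z^m$ with $|v_s|\le T$ and $\|v_s\|_s=0$. Fix one such $v_s$ for each ambiguous $s$.

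**Lemma B.2.** *For some $\kappa=\kappa(m)>0$, the number of ambiguous points is $O(N^{-2\kappa}T^m\log N)$.*

*Proof.* By (2), $\big|\|v\|_{s+w}-\|v\|_s\big|\le C|v|\,\|w\|_s/N$. Thus, for every $r>0$,
$$|v|,|w|\le4T,\quad\|w\|_s\le4N^{1/10}r\quad\Longrightarrow\quad\big|\|v\|_{s+w}-\|v\|_s\big|\le N^{-1/3}r.\tag{3}$$

*(i) Each point has few relevant scales.* Call $r\in2^{\mathbb Z}$ *active* for $s$ if $r/2<\|v\|_s\le r$ for some $v\in\mathbb Z^m$ with $|v|\le T$.

There cannot be $m+1$ active scales with consecutive ratios at least $N^m$. Indeed, by Cramer's rule the corresponding vectors satisfy a nontrivial integer relation with coefficients at most $T^m$ in absolute value. The largest scale $r$ occurring in the relation would satisfy $r/2<mT^mN^{-m}r$, which is false.

The active scales therefore lie in $m$ intervals of the form $[a,N^ma]$. In particular there are $O(\log N)$ of them. Also, every nondecreasing sequence $r_0,\dots,r_{4m^2}$ of active scales has an index $i$ with $r_{i+1}\le N^{1/4}r_i$.

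*(ii) Labeling the ambiguous points.* Let $J_0=1$ and $J_{i+1}=\lceil N^{2\kappa}\rceil J_i^m$. Choose $\kappa$ so small that $J_{4m^2}\le N^{1/10}$. Put $L_i=T/J_i$ and
$$V_s(L,r)=\operatorname{span}\{v\in\mathbb Z^m:\ |v|\le L,\ \|v\|_s\le r\}.$$
For ambiguous $s$, call a subspace $V$ *flat for $s$* if $\nabla^2F\,v_s=0$ on $(s/N+\mathbb Rv_s+V)\cap\mathcal B$. Subspaces of flat spaces are flat.

The space $V_s(L,0)$ is flat, because by (2) the map $\tau$ is constant on the affine set in question. The space $\mathbb R^m$ is not flat. Otherwise, since $\tau(\mu(\theta))=\theta$, the function $v_s^\top\eta$ would be constant near $\theta^*$ and hence everywhere, contrary to Definition 2.1.

So there is a smallest $r_i\in2^{\mathbb Z}$ for which $V_s(L_i,r_i)$ is not flat. These scales are active and nondecreasing in $i$. Choose $i$ as in (i), put $r=r_{i+1}$, and give $s$ the *label* $(i,r)$. Since $3N^{-1/3}r\le r_i/2$,
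$$V_s(L_i,3N^{-1/3}r)\text{ is flat for }s,\qquad V_s(L_{i+1},r)\text{ is not.}\tag{4}$$

*(iii) Points with a given label are locally sparse.* Fix a label $(i,r)$ and a point $c$ with that label. Let $J=J_{i+1}$ and
$$A_c=\{v\in\mathbb R^m:\ |v|\le T,\ \|v\|_c\le Jr\}.$$
Write $\#$ for the number of lattice points in a set. The symmetric convex body $4A_c$ is covered by boundedly many translates of $A_c/4$, so $\#(4A_c)\le C\,\#(A_c/2)$.

Consider the points $s\in c+2A_c$ with label $(i,r)$, and set
$$U=V_c(L_i,2N^{-1/3}r),\qquad W=V_c(L_{i+1},2r).$$
By (3) and (4), $U$ is flat for each such $s$, while $W$ is not. Also $\|v_s\|_c\le N^{-1/3}r$.

Divide the ball of radius $T$ into $O(J_i^m)$ pieces of diameter at most $L_i$. Two vectors $v_s$ in the same piece differ by an element of $U$. Hence $V=U+\mathbb Rv_s$ takes only $O(J_i^m)$ values.

Choose a basis $w_1,\dots,w_p$ of $W$ consisting of integer vectors with $|w_l|\le T/J$ and $\|w_l\|_c\le2r$. Let $E_l=V+\operatorname{span}(w_1,\dots,w_l)$. By Lemma B.1(1), each $s$ has an index $l$ with
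$$\rho_V(s/N,E_{l-1})<\rho_V(s/N,E_l).$$
For given $V$ and $l$, Lemma B.1(2) allows at most $C_0$ such points on any line parallel to $w_l$. The points $s+jw_l$, $1\le j\le J$, all lie in $c+4A_c$. Double counting shows that there are at most $C_0\,\#(4A_c)/J$ such $s$.

Summing over $V$ and $l$, the number of points in $c+2A_c$ with label $(i,r)$ is at most
$$C\,J_i^m\,\#(4A_c)/J\le C'N^{-2\kappa}\,\#(A_c/2).\tag{5}$$

*(iv) Covering.* For each label, take a maximal collection of points $c$ with that label such that the sets $(c+A_c/2)\cap\mathbb Z^m$ are disjoint. If $s$ has that label, then $s+A_s/2$ shares a lattice point $s'$ with some $c+A_c/2$. Applying (3) from $s$ to $s'$ and from $c$ to $s'$ gives $s\in c+2A_c$.

By (5), the number of points with that label is thus at most $CN^{-2\kappa}$ times the number of lattice points in $\bigcup_c(c+A_c/2)$. Each point of this union lies within $2T$ of $N\mu_*$. Since $r$ is active for $c$, (3) shows that one of $r/2,r,2r$ is active for that point. By (i), each lattice point is counted for only $O(\log N)$ labels. Summing over labels proves the lemma. ∎

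**Proof of Theorem 3.1.** On a typical sample, $|S_k-N\mu(\hat\theta^k)|\le T/2$ if $\delta_0$ is small. Hence $v_k=\tilde S_k-S_k$ has length at most $T$. The two likelihood equations give $\dot\eta(\hat\theta^k)^\top v_k=0$. So $v_k\ne0$ implies that $S_k$ is ambiguous. By (1) and Lemma B.2, this has probability $O(N^{-2\kappa}\log^{m+1}N)$.

On a typical sample, for $\theta=\theta^*$ or $\theta=\hat\theta^{\rm mle}$,
$$|\dot\eta(\theta)^\top v_k|\le C|\theta-\hat\theta^k|\,T=O(\log^2N).$$
With (2), this gives $n|\hat\theta^{\rm dec}-\hat\theta^{\rm mle}|=O(\log^2N)$, and the mean square bound follows. Finally,
$$NI-I^{\hat\theta^k}=\mathbb E\operatorname{cov}(\dot\eta_*^\top S_k\mid\hat\theta^k).$$
Since $\tilde S_k$ is a function of $\hat\theta^k$, the trace of this matrix is at most $\mathbb E|\dot\eta_*^\top v_k|^2=O(N^{-\kappa})$. ∎

## Appendix C. Rounded Messages

Let $a_0,\dots,a_{m-1}$ be orthonormal for the inner product defined by $\Sigma$, with
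$$a_0=\dot\eta_*/\sqrt I,\qquad\ddot\eta_*\in I\gamma\,a_1+\mathbb Ra_0 .$$
The second relation is Efron's definition of $\gamma$. Put
$$z_j(s)=a_j^\top(s-N\mu_*)/\sqrt N,\qquad z=(z_1,\dots,z_{m-1}),\qquad h_t=\sqrt{NI}\,(t-\theta^*).$$
For $|s-N\mu_*|=O(T)$, Taylor's formula gives $h_{\tau(s/N)}=z_0(s)+O(N^{-1/2}\log^2N)$. Hence $(H,Z)=(h_Y,z(S))$ converges to a standard normal vector, together with all its moments. A bar denotes an average over machines.

### C.1 Reduction to a Conditional Variance

Equation (7) below is a uniform version of Liu and Ihler's expansion of the KL-average.

**Lemma C.1.** *Let $s_k\in\mathbb R^m$ lie within $O(T)$ of $N\mu_*$, with $\tau(s_k/N)\in[t_k,t_k+\epsilon)$. Then, uniformly,*
$$\dot\eta_*^\top(s_k-N\mu(t_k))=-\gamma\sqrt I\,h_{t_k}z_1(s_k)+o(1),\tag{6}$$
$$n\sqrt I\Big[\tau\Big(\frac1n\sum_ks_k\Big)-\tau\Big(\frac1d\sum_k\mu(t_k)\Big)\Big]=\gamma\sum_k(\bar h-h_{t_k})z_1(s_k)+o(1).\tag{7}$$

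*Proof.* Let $r_k=s_k-N\mu(t_k)$, so $|r_k|=O(T)$. The likelihood equation gives $\dot\eta(t_k)^\top r_k=O(N\epsilon)$, and hence $a_0^\top r_k=O(\log^2N)$. Since $a_1^\top\dot\mu_*=0$, we also have $a_1^\top r_k=\sqrt Nz_1(s_k)+O(\log^2N)$. For $|\theta-\theta^*|=O(T/N)$, expanding about $t_k$ gives
$$\dot\eta(\theta)^\top r_k=\gamma\sqrt I\,(h_\theta-h_{t_k})z_1(s_k)+O(N\epsilon+N^{-1/2}\log^3N).$$
Taking $\theta=\theta^*$ proves (6).

Let $\theta'$ and $\theta''$ be the first and second values of $\tau$ in (7), and let $\bar\mu=d^{-1}\sum_k\mu(t_k)$. The likelihood equation for $\theta'$ reads
$$n\,\dot\eta(\theta')^\top(\mu(\theta')-\bar\mu)=\sum_k\dot\eta(\theta')^\top r_k .$$
The left side vanishes if $\theta'$ is replaced by $\theta''$, so it equals $nI(\theta'-\theta'')(1+O(T/N))$. Since $h_{\theta'}=\bar h+O(N^{-1/2}\log^2N)$, (7) follows. ∎

Let $Q=\operatorname{var}(Z_1\mid Y)$. We have $I\Delta_N=\mathbb E\operatorname{var}(\dot\eta_*^\top S\mid Y)$, and the infimum defining $R_n$ is attained by a conditional expectation. The errors in (6) and (7) tend to zero in every $L^p$, and the machines are independent. Therefore
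$$\Delta_N=\gamma^2\,\mathbb E[H^2Q]+o(1),\qquad R_n=\gamma^2\sum_k\mathbb E[(\bar H-H_k)^2Q_k]+o(1).\tag{8}$$

### C.2 Messages as Slabs

We use the following special case of Theorem 1.3 of Shah and Yang (2022).

**Theorem C.2 (Shah–Yang).** *Let $\zeta$ be an analytic map from an open interval to $\mathbb R^{m-1}$ whose first $m-1$ derivatives are everywhere linearly independent. Put*
$$D(R)=\operatorname{diag}(R^{m-1},R^{-1},\dots,R^{-1}),\qquad\mathsf U(t)=\begin{pmatrix}1&\zeta(t)^\top\\0&\mathrm{Id}\end{pmatrix}.$$
*For all but countably many $t_0$, the following holds. If $h$ is uniform on any bounded interval, then $D(R)\mathsf U(t_0+h/R)\mathbb Z^m$ converges in law to a Haar lattice as $R\to\infty$.*

Assume the hypothesis of Theorem 4.3. The components of $\dot\eta$ are then linearly independent analytic functions. So $\dot\eta_1$ and the Wronskian $\det(\dot\eta,\dots,\eta^{(m)})$ have finitely many zeros in $\Theta$. Between these zeros, $\gamma>0$ and Theorem C.2 applies to $\zeta=(\dot\eta_2,\dots,\dot\eta_m)/\dot\eta_1$. Let $\mathcal E$ consist of the zeros and the exceptional points of Theorem C.2, and fix $\theta^*\notin\mathcal E$.

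For $t$ near $\theta^*$, write
$$b(t)=\frac{\dot\eta(t)}{\dot\eta(t)^\top\Sigma a_0}=a_0+\sum_{j\ge1}\beta_j(t)a_j,$$
so that $\beta(\theta^*)=0$. Let $\sigma_N=N^{m/2}\sqrt{\det\Sigma}$, so that $\lambda_N=\sigma_N\sqrt{NI}\,\epsilon$. Define
$$u_t(s)=\frac{\sigma_N}{\sqrt N}\,b(t)^\top(s-N\mu(t))=\sigma_N\Big[z_0(s)+\beta(t)^\top z(s)-\sqrt N\,b(t)^\top(\mu(t)-\mu_*)\Big].\tag{9}$$
Then $\mathcal L_t=\{(u_t(s),z(s)):s\in\mathbb Z^m\}$ is a translate of a lattice $\Lambda_t$ of covolume one.

Suppose that $h_t$ and $z(s)$ are bounded. If $u_t(s)=O(\lambda_N)$, then (9) gives $z_0(s)=h_t+o(1)$, and in particular $s/N\to\mu_*$. The function $t\mapsto b(t)^\top(s/N-\mu(t))$ vanishes at $\tau(s/N)$ and has derivative $-\sqrt I+o(1)$. Thus, uniformly,
$$z_0(s)=h_t+o(1),\qquad u_t(s)=(1+o(1))\,\lambda_N\,\frac{\tau(s/N)-t}{\epsilon}.\tag{10}$$
Conversely, if $s/N\in\mathcal B$ and $|\tau(s/N)-t|\le\epsilon$, the likelihood equation gives $u_t(s)=O(\lambda_N)$. So (10) holds in that case too.

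For $t\in\epsilon\mathbb Z$, let the *cell* $\mathcal C_t$ be the set of lattice points $s\in N\mathcal B$ with message $t$. By (10), for bounded $z$ the cell lies between two slabs of $\mathcal L_t$ of the form $0\le u<(1+o(1))\lambda_N$.

Fix $K\ge1$ and a continuous cutoff $\chi:\mathbb R^{m-1}\to[0,1]$ that equals $1$ for $|z|\le K$ and $0$ for $|z|\ge2K$. Define the measures
$$\pi_t^\chi=\sum_{s\in\mathcal C_t}\chi(z(s))\,\mathbb P(S=s)\,\delta_{z(s)},\qquad X_t=\frac{\pi_t^\chi}{\sqrt{NI}\,\epsilon\,g(h_t)}.$$
By (1) and (10), with a relative error that is uniform over the atoms,
$$X_t=(1+o(1))\,\lambda_N^{-1}\sum_{s\in\mathcal C_t}(\chi g)(z(s))\,\delta_{z(s)}.\tag{11}$$

**Lemma C.3.** *Let $t$ be uniform on the points of $\epsilon\mathbb Z$ for which $h_t$ lies in a given bounded interval.*

*(1) If $0<\lambda<\infty$, then $(\mathcal L_t,X_t)$ converges in law to $(\mathcal L,X)$, where $\mathcal L$ is a random affine lattice and*
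$$X=\lambda^{-1}\sum_{(u,z)\in\mathcal L,\ 0\le u<\lambda}(\chi g)(z)\,\delta_z .$$

*(2) If $\lambda=\infty$, then $X_t$ converges weakly, in probability, to $X=\chi g\,dz$.*

*Proof.* Take $t'$ with $h_{t'}$ uniform on the interval. Up to a vanishing error in total variation, we may set $t=\epsilon\lfloor t'/\epsilon\rfloor$.

We have $\Lambda_{t'}=D(\sqrt N)G(t')\mathbb Z^m$, where $G(t')$ has rows $\sqrt{\det\Sigma}\,b(t'),a_1,\dots,a_{m-1}$. The first rows of $G$ and $\mathsf U$ are proportional. So $G=P\mathsf U$, where $P$ is continuous in $t'$, has first row $(*,0,\dots,0)$, and has determinant $\pm1$. The matrix $D(\sqrt N)P(t')D(\sqrt N)^{-1}$ tends uniformly to the block diagonal part of $P(\theta^*)$, which preserves Haar measure. By Theorem C.2, $\Lambda_{t'}$ converges to a Haar lattice.

Let $e_0$ be the unit vector in the $u$ direction.

(1) By (9), $\Lambda_t$ differs from $\Lambda_{t'}$ by a shear of size $O(\sigma_N\epsilon)=o(1)$, so it has the same limit. The translates of a lattice form a compact torus, so the laws of $\mathcal L_t$ are tight.

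Also by (9), $\mathcal L_{t+\epsilon}$ is the image of $\mathcal L_t$ under an affine map that tends uniformly to translation by $-\lambda e_0$. The laws of $t$ and $t+\epsilon$ differ by $o(1)$ in total variation. Hence every limit law is invariant under this translation.

For almost every $\Lambda$, no nonzero dual vector has first coordinate in $\lambda^{-1}\mathbb Z$. The translation is then uniquely ergodic on $\mathbb R^m/\Lambda$. So under any limit law, the translate is uniform given $\Lambda$, and $\mathcal L_t$ converges to $\mathcal L$. Almost surely, $\mathcal L$ has no point with $u\in\{0,\lambda\}$. The joint convergence now follows from (10) and (11).

(2) Fix a continuous, compactly supported $f\ge0$ on $\mathbb R^{m-1}$, and a continuous probability density $k$ supported in $[-1,1]$. The function $\hat f(\mathcal L)=\sum_{(u,z)\in\mathcal L}k(u)f(z)$ is continuous, and it has mean $\int f$ over the translates of any $\Lambda$. Put
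$$e_\ell(\Lambda)=\max_{\mathcal L\text{ a translate of }\Lambda}\Big|\frac1\ell\int_0^\ell\hat f(\mathcal L-xe_0)\,dx-\int f\Big|.$$
This is continuous in $\Lambda$. For almost every $\Lambda$, the linear flow in direction $e_0$ is uniquely ergodic, so $e_\ell(\Lambda)\to0$ as $\ell\to\infty$.

Given $\delta>0$, we can therefore fix $\ell$ so that, for large $N$, $e_\ell(\Lambda_{t'})<\delta$ with probability at least $1-\delta$. On this event, consider any slab of $\mathcal L_{t'}$ of width $\lambda'$. Cutting it into blocks of length $\ell$ shows that the sum of $f(z)$ over the slab is within $\delta\lambda'+O_{\ell,f}(1)$ of $\lambda'\int f$.

By (10) at $t'$, the cell $\mathcal C_t$ lies between two such slabs of width $(1+o(1))\lambda_N$, for bounded $z$. Since $\lambda_N\to\infty$, the claim follows from (11). ∎

### C.3 Proof of Theorem 4.3

*Part (1).* It suffices to prove that, for every bounded interval $\mathcal D$,
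$$\mathbb E[Q;\,H\in\mathcal D]\to\Psi_m(\lambda)\int_{\mathcal D}g.\tag{12}$$
Indeed, $H$ and $Q$ have bounded moments of all orders, so (12) implies $\mathbb E[H^jQ]\to\Psi_m(\lambda)\int h^jg(h)\,dh$. By independence, $\mathbb E[(\bar H-H_k)^2Q_k]\to\Psi_m(\lambda)(d-1)/d$. Then (8) gives both limits.

Suppose first that $\lambda>0$. For a finite measure $\pi$, let $\mathcal V(\pi)=\inf_a\int(z_1-a)^2d\pi$. With $\pi_t=\mathbb P(Z\in\cdot\,,Y=t)$, the left side of (12) is $\sum_{h_t\in\mathcal D}\mathcal V(\pi_t)$. The infimum for $\pi_t^\chi$ is attained at some $|a|\le2K$. Hence
$$0\le\sum_t\big[\mathcal V(\pi_t)-\mathcal V(\pi_t^\chi)\big]\le9\,\mathbb E\big[|Z|^2;|Z|>K\big]+o(1).\tag{13}$$

Lemma C.3 applies to every subinterval of $\mathcal D$, so $h_t$ and $X_t$ are asymptotically independent. Write $|X|$ for the total mass of $X$. By the central limit theorem,
$$\sum_{h_t\in\mathcal D}\sqrt{NI}\,\epsilon\,g(h_t)\,|X_t|\to\int_{\mathcal D}g\cdot\int\chi g=\int_{\mathcal D}g\cdot\mathbb E|X|,$$
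where the last equality uses (14) below. So the nonnegative variables $g(h_t)|X_t|$ converge in law and their means converge to the mean of the limit. They are therefore uniformly integrable.

On measures supported in $|z|\le2K$, the functional $\mathcal V$ is weakly continuous, homogeneous, and at most $4K^2$ times the mass. It follows that
$$\sum_{h_t\in\mathcal D}\mathcal V(\pi_t^\chi)\to\int_{\mathcal D}g\cdot\mathbb E\,\mathcal V(X).$$
Now let $K\to\infty$. The error in (13) vanishes. The same truncation estimate, with (14), gives $\mathbb E\,\mathcal V(X)\to\Psi_m(\lambda)$. This proves (12) for $\lambda>0$.

If $\lambda=0$, fix $\lambda'>0$ and consider the coarser mesh $\epsilon'=\lceil\lambda'/\lambda_N\rceil\epsilon$. Its parameter tends to $\lambda'$, and $N\epsilon'\to0$. Its message is a function of $Y$, so $\limsup\mathbb EQ\le\Psi_m(\lambda')$. Let $\lambda'\to0$ and use Lemma 4.2.

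*Part (2).* Let $\lambda=0$, and keep the coarser mesh. Suppose $|z_0(S)|\le K$, $|Z|\le K$ and $\tilde S\ne S$. By the choice of $\tilde S$, we have $|\tilde S-S|\le CK\sqrt N$. So, for some $K'$ depending only on $K$, the coarse message $t$ has $|h_t|\le K'$, and $\mathcal L_t$ has two points in the compact set $[-\lambda',2\lambda']\times\{|z|\le K'\}$.

This is a closed condition on $\mathcal L_t$. By Lemma C.3 and the uniform integrability above, the upper limit of the probability of our event is at most
$$\mathbb E\big[|X|;\ \mathcal L\text{ has two points in this set}\big]\le3\lambda'\operatorname{vol}\{|z|\le K'\},$$
where we used the pair formula in (14). Letting $\lambda'\to0$ and then $K\to\infty$ gives $\mathbb P(\tilde S\ne S)\to0$.

Conversely, suppose some rule $f$ is exact with probability tending to one. By (7), $n(\hat\theta^{\rm mle}-\hat\theta^{\rm KL})$ is bounded in $L^4$. Clipping $f$ to the interval $\hat\theta^{\rm KL}\pm K/n$ and letting $K\to\infty$ shows that $R_n\to0$. By part (1) and Lemma 4.2, $\lambda=0$.

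*Part (3).* By (7), the normalized error of KL-averaging is $\gamma^2\,\mathbb E\big(\sum_k(\bar H-H_k)Z_1^k\big)^2+o(1)$, which tends to $(d-1)\gamma^2$. ∎

### C.4 Proofs of Theorems 4.4 and 5.1

These proofs use only Section C.1, so $\theta^*$ may be exceptional.

**Proof of Theorem 4.4.** Let $\mathcal G$ be the event $|S-N\mu(Y)|\le T$, which contains the typical samples. Let $t$ be the message of a typical sample. On $\{Y=t\}\cap\mathcal G$, the likelihood ratio of $t$ to $\theta^*$ is proportional to
$$\exp\big((\eta(t)-\eta_*)^\top(s-N\mu(t))\big).$$
Since $\dot\eta(t)^\top(s-N\mu(t))=O(N\epsilon)$, the exponent is $O(N^{-1/2}\log^3N)$. Therefore
$$z_1(N\tilde\mu(t))=\mathbb E[Z_1\mid Y=t,\mathcal G]+O(N^{-1/2}\log^4N).$$
Removing $\mathcal G$ from the conditioning changes the right side by
$$\mathbb E\big[(Z_1-\mathbb E[Z_1\mid Y,\mathcal G])\,1_{\mathcal G^c}\mid Y\big],$$
which tends to zero in $L^4$.

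The set $\{y\in\mathcal B:t\le\tau(y)<t+\epsilon\}$ is the intersection of $\mathcal B$ with two half-spaces. It is convex, so it contains $\tilde\mu(t)$. We may thus apply (7) both to $s_k=N\tilde\mu(Y_k)$ and to $s_k=S_k$. Subtracting gives
$$n\sqrt I\,(\hat\theta^{\rm CKL}-\hat\theta^{\rm mle})=\gamma\sum_k(\bar H-H_k)\big(\mathbb E[Z_1^k\mid Y_k]-Z_1^k\big)+o_{L^2}(1).$$
By (8), the second moment of this expression is $R_n+o(1)$. ∎

**Proof of Theorem 5.1.** Let $\xi(Y)=\sin\big(2\pi N\dot\eta_*^\top\mu(Y)/\sigma\big)$. Since $\dot\eta_*^\top S\in\sigma\mathbb Z$, (6) gives $\xi(Y)=\sin(\omega HZ_1)+o_p(1)$.

For independent standard normals, $\mathbb E\cos(\omega HZ_1)=(1+\omega^2)^{-1/2}$. Differentiating in $\omega$, we obtain
$$\mathbb E[HZ_1\xi(Y)]\to\omega(1+\omega^2)^{-3/2}.$$
By the Cauchy–Schwarz inequality and $|\xi|\le1$,
$$\mathbb E[H^2Q]=\mathbb E[H^2Z_1^2]-\mathbb E\big[H^2\,\mathbb E[Z_1\mid Y]^2\big]\le1-\omega^2(1+\omega^2)^{-3}+o(1).$$
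Now apply (8). ∎

## Appendix D. Moments of Random Affine Lattices

For $m\ge2$, Siegel's (1945) formula states that a Haar lattice satisfies $\mathbb E\sum_{v\in\Lambda\setminus\{0\}}f(v)=\int f$ for nonnegative or integrable $f$. Averaging first over the translation gives
$$\mathbb E\sum_{p\in\mathcal L}f(p)=\int f,\qquad\mathbb E\sum_{p\ne p'\in\mathcal L}f(p,p')=\iint f.\tag{14}$$

**Proof of Lemma 4.2.** By (14),
$$\mathbb EM_0=\mathbb EM_2=1,\qquad\mathbb EM_1=0,\qquad\operatorname{var}M_j=\lambda^{-1}\int z_1^{2j}g^2 .$$
Hence $1-\Psi_m(\lambda)=\mathbb E[M_1^2/M_0]>0$. Chebyshev's inequality gives $\delta:=\mathbb P(M_0<1/2)\le C/\lambda$. Since $M_1^2\le M_0M_2$,
$$1-\Psi_m(\lambda)\le2\,\mathbb EM_1^2+\mathbb E[M_2;M_0<1/2]\le2\,\mathbb EM_1^2+\delta+\sqrt{\delta\operatorname{var}M_2}\le C_m/\lambda .$$

For the other direction, sum over ordered pairs of distinct points in the slab:
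$$M_2-\frac{M_1^2}{M_0}=\frac1{2\lambda^2M_0}\sum g(z)g(z')(z_1-z_1')^2 .$$
By (14), the sum has positive mean, so $\Psi_m(\lambda)>0$. For every pair in the sum, $\lambda M_0\ge2\sqrt{g(z)g(z')}$. Applying (14) again,
$$\Psi_m(\lambda)\le\frac\lambda4\iint\sqrt{g(z)g(z')}\,(z_1-z_1')^2\,dz\,dz'=(8\pi)^{(m-1)/2}\lambda .\qquad∎$$
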